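\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\kt}{k_{\mathrm{terminal}}}

\begin{document}

\title{Max-Consensus with Distributed Termination under Independent Packet Drops:\\ A Short Proof for DMaC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem for DMaC, the max-consensus algorithm described by Rikos, Hu, Charalambous, and Johansson. The setting is theirs: a synchronous, strongly connected directed network with lossy links, error-free one-bit feedback channels, and a known bound on the diameter. For every pattern of packet drops, the nodes either terminate together with the exact maximum or all keep running. If drops are independent and each link has a fixed drop probability below one, they terminate with probability one. Both conclusions come from looking at a single link that leaves the set of nodes holding the maximum. We also recover the known probabilistic bound on the termination time.
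\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{gents} in a sensor or robotic network often have to agree on a common value while exchanging messages only with their neighbors. In the \emph{max-consensus} problem, this value is the largest of their initial states. Spreading it is easy, since each agent can repeatedly forward the largest value it has seen. Knowing when to stop is harder if packets can be lost, because an agent whose state has stopped changing may simply have missed the relevant messages.

\subsection{Related Work}

Over reliable links, max-consensus on a strongly connected digraph takes at most as many steps as the diameter \cite{Cortes}. Switching topologies were studied in \cite{Nejad}. Finite-time convergence with probability one was proved in \cite{Iutzeler} for randomized gossip and in \cite{Golfar} for Bernoulli packet drops, and the distribution of the convergence time was studied in \cite{Stich}. These results concern the time at which the states agree. The DMaC algorithm of Rikos, Hu, Charalambous, and Johansson \cite{Rikos} uses feedback bits to let the nodes also detect agreement and terminate together. Its convergence theorem, \cite[Theorem~1]{Rikos}, is our subject. We know of no proof of that theorem outside \cite{Rikos}.

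Our tool is the standard cut argument for flooding: while some node is uninformed, some link leads from an informed node to an uninformed one. Kuhn, Lynch, and Oshman \cite{KLO}, for example, use it in dynamic networks. The observation that disagreement makes some node of DMaC raise a flag appears in Part--3 of the proof in \cite{Rikos}.

\subsection{Motivation}

The proof in \cite{Rikos} follows two special drop patterns step by step and then outlines why the nodes do not stop too early in general. The argument that they do stop comes afterwards, in a separate probabilistic estimate. We look for one argument that settles both questions and needs no special patterns or estimates.

\subsection{Main Contributions}

Under the assumptions of \cite{Rikos} (error-free feedback, strong connectivity, and a known diameter bound), we do the following.
\begin{itemize}
\item We prove the convergence theorem by a single use of the cut argument. It identifies the stopping time for every drop pattern, and it gives termination with probability one under independent drops with fixed probabilities below one (Theorem~\ref{thm}).
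\item For the same drop model, we recover the time bound of \cite{Rikos} and add a bound in the opposite direction (Proposition~\ref{prop}). Neither is needed for the theorem.
\end{itemize}
\textbf{Paper Organization.} Sections~\ref{sec:prelim} and~\ref{sec:alg} recall the model and the algorithm. The proofs are in Section~\ref{sec:conv}. Section~\ref{sec:app} evaluates the bounds and compares our proof with the original one, and Section~\ref{sec:concl} contains closing remarks.

\section{Preliminaries}\label{sec:prelim}

\textbf{Communication Network.} The nodes operate in synchronous time steps $k=0,1,2,\dots$ on a fixed digraph $\mathcal G_d=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and $m$ links. As in \cite{Rikos}, the pair $(v_j,v_i)\in\mathcal E$ is a link from $v_i$ to $v_j$. We call $v_j$ its \emph{receiver}. The sets of in-neighbors and out-neighbors of $v_j$ are $\mathcal N_j^-$ and $\mathcal N_j^+$, and $D$ is the diameter.

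\subsection{Packet Dropping Links and Feedback Channels}

A \emph{drop pattern} assigns a value $w_{ji}[k]\in\{0,1\}$ to every link $(v_j,v_i)$ and every step $k$, whether or not the link is used at that step. A packet sent on this link at step $k$ is delivered if and only if $w_{ji}[k]=1$. In the random model of \cite{Rikos}, the variables $w_{ji}[k]$ are independent and
\begin{equation}\label{model}
\Pr\{w_{ji}[k]=0\}=q_{ji},\qquad 0\le q_{ji}<1 .
\end{equation}

\begin{assum}\label{a1}
For every link $(v_j,v_i)$, the receiver $v_j$ can send one bit per step back to $v_i$, without loss or error.
\end{assum}

\subsection{Node Variables}

Node $v_j$ stores its state $x_j[k]\in\mathbb R$, an earlier state $x_j^{\rm old}$, a bit $\mathrm{dflag}_j$, and a bit $R_{ji}$ for each in-neighbor $v_i$.

\subsection{Problem Formulation}

Let $q_m=\max_{v_j\in\mathcal V}x_j[0]$. The goal is to reach a finite step $\kt$ such that
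\begin{subequations}\label{goal}
\begin{align}
&x_j[\kt]=q_m\quad\text{for all } v_j\in\mathcal V,\\
&\text{all nodes terminate at step }\kt .
\end{align}
\end{subequations}

\section{The DMaC Algorithm}\label{sec:alg}

Two further assumptions are made in \cite{Rikos}.

\begin{assum}\label{a2}
$\mathcal G_d$ is strongly connected.
\end{assum}

\begin{assum}\label{a3}
The nodes know a common integer $D'\ge D$.
\end{assum}

DMaC runs in \emph{rounds} of $2D'$ steps, so round $r=1,2,\dots$ ends at time $2D'r$. The nodes exchange states over the lossy links in the first half of a round, and flags over the feedback channels in the second half. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[t]
\caption{DMaC \cite{Rikos}: one round at node $v_j$}\label{alg}
\underline{\emph{Phase--1}:} Set $x_j^{\rm old}$ to the current state, $\mathrm{dflag}_j=0$, and $R_{ji}=1$ for all $v_i\in\mathcal N_j^-$. Then, at each of $D'$ steps:
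\begin{itemize}
\item send $x_j[k]$ to the out-neighbors and set
\begin{equation}\label{update}
x_j[k+1]=\max\bigl(\{x_j[k]\}\cup\{x_i[k]:w_{ji}[k]=1\}\bigr),
\end{equation}
where $v_i$ ranges over $\mathcal N_j^-$;
\item set $R_{ji}=0$ for each $v_i$ whose packet arrived.
\end{itemize}
\underline{\emph{Phase--2}:} If some $R_{ji}$ equals $1$, or the state exceeds $x_j^{\rm old}$, \emph{raise the flag}, i.e., set $\mathrm{dflag}_j=1$. Then, at each of $D'$ steps, keeping the state fixed:
\begin{itemize}
\item send $\mathrm{dflag}_j$ to the in-neighbors over the feedback channels;
\item set $\mathrm{dflag}_j=1$ if a $1$ arrives from a node in $\mathcal N_j^+$.
\end{itemize}
\underline{\emph{End of round}:} Terminate if $\mathrm{dflag}_j=0$. Otherwise, enter the next round.
\end{algorithm}

\begin{remark}
Algorithm~\ref{alg} follows the verbal description of DMaC in \cite[Section~III]{Rikos}. The pseudocode there has to be read in the light of that description, notably in two places. First, it writes a received value as $w_{ji}[k]x_i[k]$. Taken literally, this turns a lost packet into the value $0$, which would override a negative maximum, so \eqref{update} omits lost packets instead. Second, the bits $R_{ji}$ are tested and reset once per round. Doing both at every step of Phase--2 would prevent termination whenever $D'\ge2$.
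\end{remark}

\begin{example}\label{ex}
Take two nodes linked in both directions, with $D'=1$, $x_1[0]=2$, and $x_2[0]=1$. Suppose that only the first packet from $v_1$ is lost. In round~1, node $v_2$ raises its flag because it heard nothing. In round~2, it raises its flag because its state grew to $2$. In round~3, no flag is raised, and both nodes terminate at $k=6$.
\end{example}

\section{Convergence Analysis}\label{sec:conv}

We show that every round of every execution is of one of the three kinds seen in Example~\ref{ex}. A link $(v_j,v_i)$ is \emph{silent} in a round if $w_{ji}[k]=0$ at all Phase--1 steps of that round. A round is \emph{complete} if no link is silent in it. This depends only on the drop pattern. Part~(b) below is \cite[Theorem~1]{Rikos}.

\begin{theorem}\label{thm}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let the nodes run Algorithm~\ref{alg} from arbitrary real initial states.
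\begin{itemize}
\item[(a)] For every drop pattern, \eqref{goal} holds at the end of the first complete round that starts with all states equal to $q_m$. If there is no such round, no node terminates. There is such a round whenever the pattern has at least $n$ complete rounds.
\item[(b)] Under the random model \eqref{model}, with probability one there is a finite step $\kt$ for which \eqref{goal} holds.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal M$ be the set of nodes whose current state is $q_m$. By \eqref{update}, states never decrease and never exceed $q_m$, so $\mathcal M$ is nonempty and never loses a node.

Consider a round that all nodes enter. If some node raises its flag, the bit $1$ travels backwards along the links, one hop per step and without loss. It reaches every node within $D\le D'$ steps, so all nodes enter the next round. There are three cases.
\begin{enumerate}
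\item \emph{The round is not complete.} The receiver of a silent link raises its flag.
\item \emph{The round is complete and starts with $\mathcal M\ne\mathcal V$.} By strong connectivity, some link leads from $\mathcal M$ to a node outside $\mathcal M$. This link is not silent, so it delivers $q_m$. Its receiver joins $\mathcal M$ and, having increased its state, raises its flag.
\item \emph{The round is complete and starts with $\mathcal M=\mathcal V$.} No link is silent and no state changes. All flags stay $0$, so all nodes terminate at the end of the round with state $q_m$.
\end{enumerate}
Thus all nodes keep running until Case~3 occurs. Case~2 enlarges $\mathcal M$, so it occurs at most $n-1$ times. Hence Case~3 occurs no later than the $n$th complete round. This proves (a).

Under \eqref{model}, the rounds are complete independently, each with probability
\begin{equation}\label{p}
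p=\prod_{(v_j,v_i)\in\mathcal E}\bigl(1-q_{ji}^{D'}\bigr)>0 .
\end{equation}
Independent trials with a fixed positive success probability succeed infinitely often with probability one, so (b) follows from (a).
\end{proof}

\begin{remark}
The words ``with probability one'' do not appear in \cite[Theorem~1]{Rikos}, but they are necessary: if every packet is lost, no round is complete and DMaC runs forever. No other deterministic algorithm can handle this pattern for all real inputs either. A node that terminates has then received only a finite string of feedback bits. For a given initial state, it therefore has countably many possible outputs, whereas $q_m$ can be any larger real number. The deterministic guarantee is the one in part~(a), that termination is always simultaneous and correct.
\end{remark}

We next bound the termination time. Put $\kt=\infty$ if the nodes never terminate, and let $q_{\max}$ be the largest $q_{ji}$.

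\begin{prop}\label{prop}
Let Assumptions~\ref{a1}--\ref{a3} and the random model \eqref{model} hold, and let $p$ be as in \eqref{p}. For all integers $a,b\ge1$,
\begin{multline}\label{upper}
\Pr\{\kt\le 2D'(aD+b)\}\\
\ge\bigl(1-q_{\max}^{aD'}\bigr)^{mD}\bigl(1-(1-p)^b\bigr),
\end{multline}
and
\begin{equation}\label{lower}
\Pr\{\kt\le 2D'b\}\le 1-(1-p)^b\le bp .
\end{equation}
\end{prop}

\begin{proof}
For \eqref{upper} we use a block decomposition, as in \cite{Rikos}. Split the first $aD$ rounds into $D$ blocks of $a$ rounds. Consider the event that no link is silent throughout any block and that one of the next $b$ rounds is complete. By independence, its probability is at least the right side of \eqref{upper}.

Suppose that this event occurs and the nodes have not terminated by the end of round $aD$. Each block adds to $\mathcal M$ all out-neighbors of the nodes that were in $\mathcal M$ at its start. Hence $\mathcal M=\mathcal V$ after $D$ blocks, and the next complete round ends the execution by Theorem~\ref{thm}(a). This proves \eqref{upper}.

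By Theorem~\ref{thm}(a), termination within $b$ rounds requires one of them to be complete, which gives \eqref{lower}.
\end{proof}

\begin{remark}
Let $\varepsilon_0,\varepsilon_1\in(0,1)$, and choose $k_0=aD'$ and $k_1=b$ so that $(1-q_{\max}^{k_0})^m\ge1-\varepsilon_0$ and $(1-p)^{k_1}\le\varepsilon_1$. Since $D\le D'$, inequality \eqref{upper} gives $\kt\le2D'(k_0+k_1)$ with probability at least $(1-\varepsilon_0)^{D'}(1-\varepsilon_1)$. This is the bound obtained in the proof of \cite[Proposition~1]{Rikos}.
\end{remark}

\section{Application: Termination Times in Sensor Networks}\label{sec:app}

Consider a network with $m=80$, $D=D'=4$, and $q_{ji}=0.1$ on every link. Taking $a=b=2$ in \eqref{upper} shows that DMaC terminates within $80$ steps with probability above $1-10^{-4}$.

Heavy losses make complete rounds rare. For $n=20$, $D'=4$, and $q_{ji}=0.9$, strong connectivity gives $m\ge20$, so $p\le(1-0.9^4)^{20}<6\cdot10^{-10}$. By \eqref{lower}, termination within ten rounds has probability below $6\cdot10^{-9}$. A run with these parameters is reported to stop after ten rounds in \cite[Section~V]{Rikos}, which suggests that the simulated stopping rule differs from the described one. Our results concern the described rule.

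\subsection*{Comparison with Existing Literature}

Part--1 and Part--2 of the proof in \cite{Rikos} trace the execution with no drops and with one link silent for one round. Our proof needs neither. Part--3 asserts that disagreement raises a flag when the delivering links form a strongly connected graph. It does not identify a node that raises one, and it does not show that a round without flags ever occurs. The latter is argued in the proof of \cite[Proposition~1]{Rikos}, using two waiting times and two error parameters.

Case~2 of our proof replaces both steps. The receiver of a link leaving $\mathcal M$ raises a flag, which rules out early termination. The same node joins $\mathcal M$, so at most $n-1$ complete rounds can fail to end the execution. In particular, we need no separate convergence result for max-consensus under packet drops, such as that of \cite{Golfar}. Probability is used only to supply $n$ complete rounds.

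\section{Conclusions}\label{sec:concl}

Under Assumptions~\ref{a1}--\ref{a3}, one cut argument shows that DMaC never stops incorrectly and that it stops by the $n$th complete round. Independent drops with fixed probabilities below one provide that many complete rounds with probability one. The same proof covers any other drop model with this property, including correlated ones. It does rely on error-free feedback to make all nodes take the same decision, and unreliable feedback, a direction raised in \cite{Rikos}, would need a different argument.

\end{document}
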